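# Categorical Schrödinger Bridges with Arbitrary Markov References

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Markovian Fitting (IMF) computes a Schrödinger Bridge (SB) by searching for a process that is both Markov and reciprocal. Ksenofontov and Korotin (2025) proved that on a finite space such a process is the SB, provided the reference chain and the marginals have full support. We determine exactly which Markov references admit this characterization for all marginals. The answer is a condition on the chordless cycles of the graph joining each starting state to the terminal states it can reach. We also determine exactly when the characterization is linearly stable, meaning that the KL divergence to the SB is at most a fixed multiple of the KL divergence to the Markov class. This requires excluding one more induced subgraph, on six vertices. As a result, every Markov reference falls into one of three explicit classes: the worst-case error of discrete-time IMF decays exponentially, decays polynomially, or does not tend to zero. For a single prescribed pair of marginals we give another exact criterion and show that deciding it is coNP-complete.

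## 1. Introduction

The Schrödinger Bridge problem asks for the process closest to a given reference among those with prescribed initial and terminal laws. It is now a common tool for unpaired domain translation. A leading family of solvers is based on IMF (Peluchetti, 2023; Shi et al., 2023) and its discrete-time version, D-IMF (Gushchin et al., 2024).

These solvers rest on one fact: *the SB is the only Markov and reciprocal process with the given marginals*. Ksenofontov and Korotin (2025, Theorem 3.1) established it on finite spaces when every state has positive mass under both marginals and every path has positive reference probability. Many natural references forbid some transitions, for example masking chains (Austin et al., 2021), counting processes and walks on sparse graphs. We treat all Markov references on a finite space. Our **contributions** are:

- **Characterization.** We give a necessary and sufficient condition on the reference for this fact to hold (Theorem 3.1), and a version for prescribed marginals (Proposition 3.4).
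- **Stability.** We strengthen the characterization to an inequality whose constant does not depend on the marginals, and find exactly when the inequality is linear (Theorem 3.2).
- **Convergence.** We classify all references by the worst-case behavior of D-IMF (Theorem 3.3).

**Notations.** The state space $\mathcal X$ is finite, and $0=t_0<\dots<t_{N+1}=1$ with $N\ge1$. A process is a law on paths $(x_0,x_{t_1},\dots,x_{t_N},x_1)$. The set of processes with marginals $p_0,p_1$ at times $0,1$ is $\Pi_N(p_0,p_1)$. The reference $q^{\rm ref}$ is any Markov process, possibly inhomogeneous in time. We put
$$w(x,y)=q^{\rm ref}(x_0=x,\,x_1=y),\qquad E=\{(x,y):w(x,y)>0\},$$
and write $w_{\min},w_{\max}$ for the extreme values of $w$ on $E$.

## 2. Background and Related Works

We recall the SB problem (§2.1) and D-IMF (§2.2) in a form that allows zero probabilities. We then review earlier results (§2.3) and state our questions (§2.4).

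### 2.1. The Dynamic Schrödinger Bridge Problem

Throughout, a *coupling* is a probability distribution on $E$. The pair $(p_0,p_1)$ is *feasible* if some coupling has these marginals. In that case the strictly convex problem
$$\min_{q\in\Pi_N(p_0,p_1)}\mathrm{KL}(q\,\|\,q^{\rm ref})$$
has a finite value and a unique solution $q^*$, the SB.

A process $q$ is *reciprocal* if it is a mixture of bridges of the reference. Equivalently, $q=u(x_0,x_1)\,q^{\rm ref}$ for some $u:E\to[0,\infty)$. We call $u$ its *density*. Its endpoint coupling is $\pi=uw$.

### 2.2. The Iterative Markovian Fitting Procedure

The reciprocal and Markovian projections are
$$\mathrm{proj}_{\mathcal R}(q)=\frac{q(x_0,x_1)}{w(x_0,x_1)}\,q^{\rm ref},\qquad \mathrm{proj}_{\mathcal M}(q)=q(x_0)\prod_{n=1}^{N+1}q(x_{t_n}|x_{t_{n-1}}).$$
D-IMF starts from any $q^0\in\Pi_N(p_0,p_1)$ whose endpoint law is supported in $E$, and sets
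$$q^{2l+1}=\mathrm{proj}_{\mathcal R}(q^{2l}),\qquad q^{2l+2}=\mathrm{proj}_{\mathcal M}(q^{2l+1}).$$
Both projections preserve $p_0,p_1$, and both fix every process that is Markov and reciprocal. We measure the failure of the Markov property by the *defect*
$$\delta(q)=\mathrm{KL}\big(q\,\|\,\mathrm{proj}_{\mathcal M}(q)\big).$$

### 2.3. Known Characterizations and Rates

The characterizations known to us give sufficient conditions (Table 1). The most flexible is due to Léonard, Rœlly and Zambrini (2014, Theorem 2.14), who also note that some condition is needed. On a finite space, their hypothesis asks for one intermediate state, at one time, that every bridge can visit.

| Work | Reference | Result |
|---|---|---|
| Léonard et al. (2014) | all bridges can visit a common state | characterization |
| Gushchin et al. (2024) | Wiener process, discrete time | characterization, convergence |
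| Kim et al. (2024) | irreducible chain, continuous time | convergence |
| Ksenofontov & Korotin (2025) | full support | characterization and convergence, for positive marginals |
| Sokolov & Korotin (2025) | full support | exponential rate depending on $\min p_0$ and $\min p_1$ |
| **This paper** | **any Markov chain on a finite space** | **exact criteria for characterization, linear stability and uniform exponential convergence** |

*Table 1. Results on Markov and reciprocal processes and on IMF.*

Exponential rates for diffusion references, under log-concavity assumptions of various strengths, are due to Gentiloni Silveri et al. (2025).

**Tables with structural zeros.** The two graph classes that appear below are known in algebraic statistics. Ohsugi and Hibi (1999) showed that the toric ideal of a bipartite graph is generated by quadrics exactly when every cycle of length at least six has a chord. Our splitting of cycles along chords comes from that theory. Coons and Sullivant (2021) showed that a quasi-independence model has a rational maximum likelihood estimator exactly when every such cycle has two chords. We prove an entropy inequality for this second class (Lemma B.4).

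### 2.4. Object of Study

We ask for which references the Markov and reciprocal properties identify the SB, and for which references they do so stably. We also ask how fast D-IMF converges when nothing is assumed about the marginals. This is the relevant question in generative modeling, where the marginals are unknown and most states carry little or no mass.

## 3. Bridges with an Arbitrary Markov Reference

We introduce the combinatorial conditions (§3.1), state the main results (§3.2), and then consider prescribed marginals (§3.3). The proofs are in Appendix B.

### 3.1. The Reachability Graph

The *reachability graph* $G$ is the bipartite graph with edge set $E$. Its two sides are copies of $\mathcal X$, called *starts* and *ends*.

A *site* is a pair $s=(n,z)$ with $1\le n\le N$ and $q^{\rm ref}(x_{t_n}=z)>0$. Put
$$w_s(x,y)=q^{\rm ref}(x_0=x,\ x_{t_n}=z,\ x_1=y).$$
By the Markov property, $w_s$ is a function of $x$ times a function of $y$. Its support is therefore a rectangle $A_s\times B_s\subseteq E$. Let $\rho$ be the smallest positive value of $w_s(x,y)$ over all $s,x,y$.

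A *square* is a 4-cycle $\{x,x'\}\times\{y,y'\}\subseteq E$. It is *linked* if it lies in some $A_s\times B_s$, that is, if its four bridges can visit a common site. A *domino* is an induced subgraph on three starts and three ends with adjacency pattern
$$\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix}.$$
Our conditions are:

- **(C1)** Every chordless cycle of $G$ is a linked square.
- **(C2)** $G$ contains no domino.

A square has no chord. So (C1) says that all squares are linked and all longer cycles have a chord. Both conditions depend only on which paths the reference allows.

### 3.2. Main Results

> **Theorem 3.1 (Exact range of the characterization).** For a Markov reference on a finite space, the following are equivalent.
> 1. For every feasible $(p_0,p_1)$, the SB is the only process in $\Pi_N(p_0,p_1)$ that is both Markov and reciprocal.
> 2. Condition (C1) holds.

Under full support, or under the hypothesis of Léonard et al., a single rectangle $A_s\times B_s$ equals $E$. Then (C1) and (C2) both hold. Thus Theorem 3.1 contains the theorem of Ksenofontov and Korotin.

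The next result says that a reciprocal process that is almost Markov is almost the SB.

> **Theorem 3.2 (Stable characterization).** For a reciprocal process $q$, let $q^*$ be the SB with the same marginals.
> 1. Under (C1) there is $C=C(q^{\rm ref})$ such that $\mathrm{KL}(q\|q^*)^{3|\mathcal X|}\le C\,\delta(q)$ for all reciprocal $q$.
> 2. There is a finite $C_0$ such that
> $$\mathrm{KL}(q\|q^*)\le C_0\,\delta(q)\quad\text{for all reciprocal }q\tag{1}$$
> if and only if (C1) and (C2) hold. In that case one may take $C_0=\max\{1,\sigma w_{\max}/\rho\}$, where $\sigma$ is the number of squares of $G$.

Define the worst-case error after $l$ rounds of D-IMF by
$$\mathrm{Err}(l)=\sup\mathrm{KL}(q^{2l+1}\|q^*),$$
where the supremum is over all feasible marginals and all initializations.

> **Theorem 3.3 (Trichotomy for D-IMF).** Every Markov reference on a finite space is in exactly one of three regimes. All constants are positive and depend only on the reference.
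> 1. **Exponential.** If (C1) and (C2) hold, then every run satisfies
> $$\mathrm{KL}(q^{2l+1}\|q^*)\le(1-1/C_0)^l\,\mathrm{KL}(q^1\|q^*)\le(1-1/C_0)^l\log(1/w_{\min}).$$
> 2. **Polynomial.** If (C1) holds and (C2) fails, then for all $l\ge1$,
> $$c/l\le\mathrm{Err}(l)\le C\,l^{-1/(3|\mathcal X|-1)}.$$
> 3. **Inconsistent.** If (C1) fails, then D-IMF has a fixed point other than the SB, and $\mathrm{Err}(l)\ge c$ for all $l$.
>
> Moreover, $\mathrm{Err}(l)$ is unchanged if the supremum is restricted to initial couplings that are positive on all of $E$.

By the last assertion, the lower bounds persist over marginals of full support whenever $G$ has no isolated vertex.

The regime can be found in time polynomial in $|\mathcal X|$ and $N$. Squares and dominoes can be enumerated. A longer chordless cycle exists exactly when, for some induced path $a,b,c,d$, the vertices $a,d$ stay connected after deleting $b$, $c$ and all their other neighbors.

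### 3.3. Prescribed Marginals

When (C1) fails, the characterization may still hold for particular marginals. Call $F\subseteq E$ *closed* if it contains every linked square of which it contains two opposite edges. For a feasible pair $(p_0,p_1)$, let $E^*$ be the union of the supports of its couplings.

> **Proposition 3.4.** For a feasible pair $(p_0,p_1)$, the following are equivalent.
> 1. The SB is the only Markov and reciprocal process in $\Pi_N(p_0,p_1)$.
> 2. $\mathrm{KL}(q^l\|q^*)\to0$ for every initialization of D-IMF.
> 3. $E^*$ is the only closed set that is the support of a coupling of $p_0,p_1$.
>
> Given explicit rational transition matrices and marginals, deciding these properties is coNP-complete, already for $N=1$.

So, unless $\mathrm P=\mathrm{NP}$, no criterion for a single pair of marginals is as easy to check as (C1).

## 4. Illustrations

In all examples the initial law of the reference has full support.

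### 4.1. Walks on Graphs

Suppose that at each step the allowed moves are staying put and following an edge of a fixed connected undirected graph of diameter $d\ge1$. If
$$N+1\ge d+\lceil d/2\rceil,\tag{2}$$
the reference is in the exponential regime. Indeed, any two starts can reach a common state at step $\lceil d/2\rceil$, and every end is reachable from there. So $G$ is complete bipartite and all its squares are linked.

The full-support theorem is the case $d=1$. Running $D$ independent copies on $\mathbb S^D$ does not change $d$, so (2) does not depend on the dimension.

For every even $d$, the threshold (2) is sharp. Take the cycle $\mathbb Z_{2d}$ and $N+1=3d/2-1$. For each state $z$, its larger distance to $0$ or $d$ and its larger distance to $d/2$ or $3d/2$ add up to $3d/2$. Hence the square $\{0,d\}\times\{d/2,3d/2\}$ is not linked.

### 4.2. A Counting Process

Let $\mathcal X=\{0,\dots,S-1\}$. Each step adds $0$ or $1$, both with positive probability, except that the top state is absorbing. Then $E=\{0\le y-x\le N+1\}$.

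A square with $x<x'$ and $y<y'$ is linked through the site $(x'-x,\,x')$. In a chordless cycle, take the smallest start $x$, its neighbors $y<y'$, and the other neighbor $x'$ of $y$. Then $(x',y')\in E$, so the cycle is a square. Thus (C1) holds for all $S$ and $N$, although for large $S$ no site is shared by all bridges.

If $S\le N+2$, the neighborhoods of the starts are nested, so there is no domino and the regime is **exponential**. If $S\ge N+3$, the starts $0,1,2$ and the ends $1,2,N+2$ form a domino, and the regime is **polynomial**.

### 4.3. Masking

Suppose that at each step each coordinate independently keeps its token or turns into an absorbing mask $\mathtt m$, both with positive probability. For $D=2$ and two tokens $a,b$, the starts $aa,ab,bb,ba$ and the ends $a\mathtt m,\mathtt mb,b\mathtt m,\mathtt ma$ form a chordless 8-cycle. Fixing the remaining coordinates embeds this cycle in any higher dimension. Masking is therefore **inconsistent** for every $D\ge2$ and every $N$.

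### 4.4. Failure from the Independent Coupling

Let $\mathcal X=\mathbb Z_{2N+3}$. The reference starts uniformly and makes i.i.d. steps $-1,0,1$, each with positive probability, with mean $\mu\ne0$. Then $w>0$ everywhere. Take uniform marginals, so that $q^*=q^{\rm ref}$, and start D-IMF from the independent coupling.

The sum of the steps lies in $[-N-1,N+1]$, so the endpoints determine it. It is also a sum of functions of consecutive states. Both projections therefore preserve its mean. This mean equals $0$ under the initialization and $(N+1)\mu$ under $q^*$. So D-IMF does not converge to the SB, although the marginals, the endpoint kernel and the initial coupling are all strictly positive.

## A. Limitations

The results concern exact projections and do not cover factorized or learned approximations. The constants do not depend on the marginals, but on $\mathbb S^D$ they can grow exponentially with $D$. In the polynomial regime we do not determine the exact exponent. In the inconsistent regime we do not describe the limit of a general run.

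## B. Proofs

For $a,b\ge0$ let $\mathrm{kl}(a|b)=a\log(a/b)-a+b\in[0,\infty]$, with the usual conventions at zero. For a set of edges $F$ and a function $u\ge0$ on it, define
$$I_F(u)=\inf_{f,g\ge0}\ \sum_{(x,y)\in F}\mathrm{kl}\big(u(x,y)\,\big|\,f(x)g(y)\big).$$
By continuity, the infimum may be restricted to $f,g>0$. If $F$ is a rectangle, it is attained at $\bar u$, the product of the row and column sums of $u$ divided by the total mass (with $\bar0=0$).

We write $u^M=\prod_{e\in M}u(e)$, and $\det_Qu$ for the $2\times2$ determinant of $u$ on a square $Q$. For a process $q$ and a site $s=(n,z)$, let
$$q_s(x,y)=q(x_0=x,\,x_{t_n}=z,\,x_1=y),$$
and let $q(s)$ be the total mass of this matrix. If $q$ is reciprocal with density $u$, then $q_s=uw_s$.

### B.1. Preliminaries

The first lemma is a finite form of the factorization criterion in Léonard et al. (2014, Theorem 1.5).

**Lemma B.1.** *Let $q$ be reciprocal with density $u$. Given a site $s$ with $q(s)>0$, the past and future are independent under $q$ if and only if $q_s$ has rank one. Consequently, $q$ is Markov if and only if $\det_Qu=0$ for every linked square $Q$.*

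*Proof.* Given $s$, the past and future are independent under $q^{\rm ref}$, and $q$ reweights their joint law by $u(x_0,x_1)$. The result is a product law exactly when $u$ has rank one on $A_s\times B_s$, that is, when $q_s$ has rank one. If $q(s)=0$, then $u$ vanishes on this rectangle. Finally, a process is Markov exactly when this conditional independence holds at every site it visits. ∎

**Lemma B.2.** *Let $q$ be reciprocal with density $u$, and let $m=\mathrm{proj}_{\mathcal M}(q)$. For every linked square $Q$,*
$$|{\det}_Qu|\le\rho^{-2}\sqrt{2\delta(q)},\qquad I_Q(u)\le\delta(q)/\rho.\tag{3}$$
*Moreover,*
$$\|q-m\|_1\le\sum_s\|q_s-\overline{q_s}\|_1.\tag{4}$$

*Proof.* Let $Q\subseteq A_s\times B_s$. Both $w_s$ and $m_s$ have product form, and the entries of $q_s$ and $m_s$ lie in $[0,1]$. Hence, by Pinsker's inequality,
$$\rho^2|{\det}_Qu|\le|{\det}_Qq_s|=|{\det}_Qq_s-{\det}_Qm_s|\le\|q-m\|_1\le\sqrt{2\delta(q)}.$$

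Next, apply data processing to the triple $(x_0,x_{t_n},x_1)$ and drop nonnegative terms:
$$\delta(q)\ge\sum_Q\mathrm{kl}(uw_s|m_s)=\sum_Qw_s\,\mathrm{kl}(u\,|\,m_s/w_s)\ge\rho\,I_Q(u).$$
The last step uses that $m_s/w_s$ has product form on $Q$.

For (4), let $m^n$ follow $q$ up to time $t_n$ and use the one-step transitions of $q$ afterwards. Then $m^1=m$ and $m^{N+1}=q$. Let $r^n$ be obtained from $q$ by making the past and future conditionally independent given $x_{t_n}$.

Up to time $t_{n+1}$, the laws $m^{n+1}$ and $m^n$ agree with $q$ and $r^n$ respectively. After that they use the same transitions. So $\|m^{n+1}-m^n\|_1\le\|q-r^n\|_1$.

Given $(x_0,x_{t_n},x_1)$, the path consists of two independent reference bridges under both $q$ and $r^n$. Therefore $\|q-r^n\|_1=\sum_z\|q_{(n,z)}-\overline{q_{(n,z)}}\|_1$. Summing over $n=1,\dots,N$ gives (4). ∎

We use the following standard fact about entropy minimization (Csiszár, 1975).

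**(F)** *Let $F$ be the support of a coupling of $p_0,p_1$, and let $v>0$ on $F$. Among couplings of $p_0,p_1$ supported in $F$, the minimizer of $\sum\pi\log(\pi/v)$ equals $v(x,y)f(x)g(y)$ on $F$, with $f,g>0$.*

Indeed, the minimizer is positive on $F$ because $a\log a$ has slope $-\infty$ at $0$. Lagrange multipliers then give its form.

**Lemma B.3.** *Let $(p_0,p_1)$ be feasible. The SB is reciprocal, and its density $u^*$ has support $E^*$. If $M,M'$ are the two perfect matchings of a cycle of $G$, then $(u^*)^M=(u^*)^{M'}$. In particular, $q^*$ is Markov. For every reciprocal $q\in\Pi_N(p_0,p_1)$ with coupling $\pi$,*
$$\mathrm{KL}(q\|q^*)=\mathrm{KL}(\pi\|\pi^*)=\mathrm{KL}(\pi\|w)-\mathrm{KL}(\pi^*\|w).\tag{5}$$
*Along D-IMF,*
$$\mathrm{KL}(q^{2l+3}\|q^*)\le\mathrm{KL}(q^{2l+2}\|q^*)=\mathrm{KL}(q^{2l+1}\|q^*)-\delta(q^{2l+1}).\tag{6}$$

*Proof.* By the chain rule, $q^*$ is reciprocal and $\pi^*$ minimizes $\mathrm{KL}(\cdot\|w)$. Averaging couplings shows that $E^*$ is itself the support of a coupling. So (F) gives $u^*=f(x)g(y)\mathbf 1_{E^*}$. Thus $\sum\pi\log u^*$ is the same for all couplings of $p_0,p_1$, which proves (5).

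If $M\subseteq E^*$, moving a little mass from $M$ to $M'$ preserves the marginals. Then $M'\subseteq E^*$, and the two products agree by the form of $u^*$. The same holds with the roles exchanged. If neither matching lies in $E^*$, both products vanish. Lemma B.1 now shows that $q^*$ is Markov.

Let $q$ be reciprocal and $m=\mathrm{proj}_{\mathcal M}(q)$. These two processes have the same laws of consecutive pairs. Since $q\ll q^*$ and $q^*$ is Markov, we get $m\ll q^*$. The function $\log(m/q^*)$ is a sum of functions of consecutive pairs, so its mean is the same under $q$ and $m$. This is the equality in (6). The inequality is data processing to the endpoints. ∎

### B.2. Proofs of Theorem 3.2(1) and Theorem 3.1

*Proof of Theorem 3.2(1).* Assume (C1). Below, $C$ denotes constants that depend only on the reference. We first show that every cycle, with matchings $M,M'$, satisfies
$$|u^M-u^{M'}|\le C\sqrt{\delta(q)}.\tag{7}$$

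For squares this is (3). A longer cycle has a chord $e$, which splits it into two shorter cycles. Their matchings can be written as $(M_1,\ M_1'\cup\{e\})$ and $(M_2\cup\{e\},\ M_2')$, where $M=M_1\sqcup M_2$ and $M'=M_1'\sqcup M_2'$. Then
$$u^M-u^{M'}=u^{M_2}\big(u^{M_1}-u(e)u^{M_1'}\big)+u^{M_1'}\big(u(e)u^{M_2}-u^{M_2'}\big).$$
Since $u\le1/w_{\min}$, induction on the length gives (7).

Let $t=\|\pi-\pi^*\|_\infty$, and assume $t>0$. Orient an edge from start to end if $\pi>\pi^*$ on it, and from end to start if $\pi<\pi^*$. The marginals agree, so $|\pi-\pi^*|$ is a circulation. It is therefore a sum of at most $|E|$ flows on directed cycles, one of which has weight at least $\tau=t/|E|$.

Since $w\le1$, the matchings of this cycle satisfy $u\ge u^*+\tau$ on $M$ and $u\le u^*$ on $M'$. By Lemma B.3,
$$u^M\ge(u^*)^M+\tau^{|M|}=(u^*)^{M'}+\tau^{|M|}\ge u^{M'}+\tau^{|\mathcal X|}.$$
With (7), this gives $t^{2|\mathcal X|}\le C\delta(q)$. The function $a\log a$ is $\frac23$-Hölder on $[0,1]$, so (5) gives $\mathrm{KL}(q\|q^*)\le Ct^{2/3}$. Combining the two bounds proves the claim. ∎

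*Proof of Theorem 3.1.* The SB is Markov and reciprocal by Lemma B.3. Any Markov and reciprocal $q$ has $\delta(q)=0$, so under (C1) it equals $q^*$ by Theorem 3.2(1).

Conversely, let $\Gamma$ be a chordless cycle that is not a linked square. Consider the two reciprocal processes whose couplings are uniform on the two matchings of $\Gamma$. They are distinct and have the same marginals.

Every linked square has a vertex outside $\Gamma$, and both densities vanish on the row or column of that vertex. By Lemma B.1, both processes are Markov. At most one of them is the SB. ∎

### B.3. An Entropy Inequality over Squares

We use the following structure theorem of Bandelt and Mulder (1986), stated for bipartite graphs. *A finite bipartite graph with minimum degree at least two, no chordless cycle of length at least six and no domino has two vertices on the same side with equal neighborhoods.* Such vertices are called *twins*.

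**Lemma B.4.** *Let $F$ be a finite bipartite graph with no chordless cycle of length at least six and no domino. For every $u\ge0$,*
$$I_F(u)\le\sum_{\text{squares }Q\subseteq F}I_Q(u).$$

*Proof.* **Step 1: adding two rows.** For $v,v'\in[0,\infty)^2$, let $J(v,v')$ be the value of $I$ on the $2\times2$ matrix with these rows. We claim that
$$J(v+v',v'')\le J(v,v'')+J(v',v'').\tag{8}$$

Put $\varphi(p)=p\log p+(1-p)\log(1-p)$ and $\Phi(v)=(v_1+v_2)\,\varphi\big(v_1/(v_1+v_2)\big)$, with $\Phi(0)=0$. Then $J(v,v')=\Phi(v)+\Phi(v')-\Phi(v+v')$, and (8) becomes
$$\Phi(v+v')+\Phi(v+v'')+\Phi(v'+v'')\le\Phi(v)+\Phi(v')+\Phi(v'')+\Phi(v+v'+v'').$$
This is the weighted form of the inequality of Popoviciu (1965). We include its short proof.

The convex function $\varphi$ is a uniform limit of affine functions plus nonnegative combinations of functions $|p-c|$. Affine functions give equality, and $|p-c|$ makes $\Phi$ the absolute value of a linear form. So it suffices to show, for real $a,b,c$, that
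$$|a+b|+|a+c|+|b+c|\le|a|+|b|+|c|+|a+b+c|.$$
By symmetry we may assume $ab\ge0$. Then $|a+b|=|a|+|b|$, and convexity gives $|a+c|+|b+c|\le|c|+|a+b+c|$. This proves (8).

**Step 2: merging twins.** Let $x,x'$ be twins with neighborhood $B$, and put $K=\{x,x'\}\times B$. Let $F'$ be $F$ with $x'$ deleted. Define $u'$ on $F'$ by adding row $x'$ of $u$ to row $x$. We claim that
$$I_F(u)\le I_K(u)+I_{F'}(u').\tag{9}$$

Let $\lambda$ be the share of row $x$ in the total mass of $u$ on $K$, or $\lambda=\frac12$ if that mass is zero. Given $f,g>0$ on $F'$, extend them to $F$ by assigning $\lambda f(x)$ to $x$ and $(1-\lambda)f(x)$ to $x'$. For $y\in B$, write $a=u(x,y)$, $a'=u(x',y)$ and $c=f(x)g(y)$. Then
$$\mathrm{kl}(a|\lambda c)+\mathrm{kl}(a'|(1-\lambda)c)=\mathrm{kl}\big(a|\lambda(a+a')\big)+\mathrm{kl}\big(a'|(1-\lambda)(a+a')\big)+\mathrm{kl}(a+a'|c).$$
Summed over $y\in B$, the first two terms on the right give $I_K(u)$. Adding the remaining rows and minimizing over $f,g$ proves (9).

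**Step 3: induction on the number of vertices.** The lemma is trivial if $F$ has no edges or is a single square. A vertex of degree at most one lies in no square, and its factor can be chosen to fit its edge exactly. So it may be deleted without changing either side.

Otherwise $F$ has twins. We may choose them so that $K$ has fewer vertices than $F$. Indeed, if $F=K$ and $|B|\ge3$, we use two vertices of $B$ instead. The two sides play symmetric roles, so we keep calling the twins $x,x'$.

Both $K$ and $F'$ are smaller induced subgraphs of $F$. By (9) and the induction hypothesis,
$$I_F(u)\le\sum_{Q\subseteq K}I_Q(u)+\sum_{Q\subseteq F'}I_Q(u').$$
The first sum covers the squares of $F$ that contain both twins. In the second sum, a square avoiding $x$ has $I_Q(u')=I_Q(u)$. For a square $Q=\{x,x''\}\times Y$, inequality (8) gives
$$I_Q(u')\le I_{\{x,x''\}\times Y}(u)+I_{\{x',x''\}\times Y}(u).$$
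Every square of $F$ has now appeared exactly once. ∎

*Proof of sufficiency in Theorem 3.2(2).* Assume (C1) and (C2). For $f,g>0$, the equality of the marginals and (5) give
$$\sum_E\mathrm{kl}(\pi|wfg)-\sum_E\mathrm{kl}(\pi^*|wfg)=\mathrm{KL}(q\|q^*).$$
Hence $\mathrm{KL}(q\|q^*)\le\sum_Ew\,\mathrm{kl}(u|fg)$. We now remove the weights, as in the perturbation argument of Holley and Stroock (1987). All squares are linked, so Lemma B.4 and (3) yield
$$\mathrm{KL}(q\|q^*)\le w_{\max}I_E(u)\le w_{\max}\sum_QI_Q(u)\le\frac{\sigma w_{\max}}{\rho}\,\delta(q).\qquad∎$$

### B.4. A Domino Forces Slow Convergence

**Lemma B.5.** *If (C1) holds and $G$ contains a domino, then $\mathrm{Err}(l)\ge c/l$ for all $l\ge1$.*

The proof puts mass of order $\varepsilon$ on the wrong side of the domino and shows that each round moves only $O(\varepsilon^2)$ of it.

*Proof.* Label the starts and the ends of the domino by $1,2,3$, with $(1,3)$ and $(3,1)$ the missing edges. For $0<\varepsilon\le1/6$, give both sides the marginal $(\frac{1-\varepsilon}2,\varepsilon,\frac{1-\varepsilon}2)$. Every coupling of these marginals has the form
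$$\pi=\begin{pmatrix}\frac{1-\varepsilon}2-\alpha&\alpha&0\\ \alpha&\zeta&\beta\\0&\beta&\frac{1-\varepsilon}2-\beta\end{pmatrix},\qquad\alpha+\beta+\zeta=\varepsilon.$$
In particular, $\pi(1,1)\ge1/4$ and $\pi(3,3)\ge1/4$. No constant below depends on $\varepsilon$.

**Step 1: the SB.** Apply the cycle identity of Lemma B.3 to the two squares of the domino. It shows that $(\alpha^*)^2$, $(\beta^*)^2$ and $\zeta^*$ agree up to constant factors. Hence $\alpha^*$ and $\zeta^*$ are at most a constant times $\beta^*$. So $\beta^*\ge\gamma\varepsilon$ for some $\gamma\in(0,1]$.

**Step 2: the size of one round.** Let $q$ be reciprocal with coupling $\pi$, and let $m=\mathrm{proj}_{\mathcal M}(q)$. Restricted to the domino, a rectangle $A_s\times B_s$ is either one of the two squares or lies in a single row or column. Call $s$ *active* in the first case.

At an inactive site, $q_s$ has rank at most one, so $q_s=\overline{q_s}$. At an active site, $q_s$ is a $2\times2$ matrix that contains the entry $(1,1)$ or $(3,3)$. Since $u\ge\pi$, we have $q(s)\ge\rho/4$. Each of the four entries of $q_s-\overline{q_s}$ equals $\pm\det q_s/q(s)$. Since $q_s\le\pi$, we also have $|\det q_s|\le\zeta+\varepsilon^2$. There are at most $N|\mathcal X|$ sites, so (4) gives
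$$\|q-m\|_1\le L(\zeta+\varepsilon^2),\qquad L=16N|\mathcal X|/\rho.\tag{10}$$

**Step 3: the middle entry stays small.** Let $\theta$ be the probability that the reference bridge from $2$ to $2$ visits an active site. The two squares are linked, so $\theta>0$.

A reference path that visits no active site has the same probability under $q$ and $m$. Indeed, if one of its sites has $q(s)=0$, both probabilities vanish. Otherwise Lemma B.1 gives conditional independence at each of its sites, so its $q$-probability factors into one-step transitions. Such paths contribute $(1-\theta)\zeta$ to $m(x_0=2,x_1=2)$.

For an active site, $m(s)=q(s)$ and the Markov property of $m$ give
$$m_s(2,2)\le p_0(2)\,p_1(2)/q(s)\le4\varepsilon^2/\rho.$$
Consequently,
$$m(x_0=2,x_1=2)\le(1-\theta)\zeta+L\varepsilon^2.\tag{11}$$

**Step 4: conclusion.** Let $\beta_l,\zeta_l$ be the entries of the coupling of $q^{2l+1}$, and start from $\beta_0=\zeta_0=0$. By (11), $\zeta_l\le L\varepsilon^2/\theta$ for all $l$. By (10), $\beta_l\le lL'\varepsilon^2$, where $L'=L(1+L/\theta)$.

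Given $l\ge1$, choose $\varepsilon=\gamma/(2L'l)$, which is at most $1/6$. Then $\beta_l\le\gamma\varepsilon/2\le\beta^*/2$. Therefore
$$\mathrm{KL}(q^{2l+1}\|q^*)\ge\mathrm{kl}(\beta_l|\beta^*)\ge\beta^*\,\mathrm{kl}(\tfrac12|1)\ge\frac{\gamma^2\,\mathrm{kl}(\frac12|1)}{2L'\,l}.\qquad∎$$

### B.5. Proofs of Theorem 3.3 and of Necessity in Theorem 3.2(2)

Put $a_l=\mathrm{KL}(q^{2l+1}\|q^*)$. By (5), $a_0\le\log(1/w_{\min})$.

**Exponential regime.** Inequalities (1) and (6) give $a_{l+1}\le(1-1/C_0)a_l$.

**Polynomial regime.** The lower bound is Lemma B.5. With $\kappa=3|\mathcal X|$, Theorem 3.2(1) and (6) give $a_l-a_{l+1}\ge a_l^\kappa/C$. As long as $a_{l+1}>0$, convexity yields
$$a_{l+1}^{1-\kappa}-a_l^{1-\kappa}\ge(\kappa-1)\,a_l^{-\kappa}(a_l-a_{l+1})\ge(\kappa-1)/C.$$
Summing over $l$ gives the upper bound.

**Inconsistent regime.** Theorem 3.1 supplies a Markov and reciprocal process different from the SB. It is a fixed point of D-IMF.

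**Necessity in Theorem 3.2(2).** Inequality (1), with any finite constant, implies that $\mathrm{Err}(l)$ decays exponentially. The last two regimes exclude this.

**Positive initializations.** The map $\mathrm{proj}_{\mathcal M}$ is continuous. This is clear at a path where no denominator vanishes. At any other path it follows from the bound $\mathrm{proj}_{\mathcal M}(q)(\text{path})\le q(x_{t_n})$. So the coupling of $q^{2l+1}$ depends continuously on the initial coupling $\pi$.

Replace $\pi$ by $(1-\eta)\pi+\eta w$, which is positive on $E$. The optimal value for the new marginals is at most
$$\mathrm{KL}\big((1-\eta)\pi^*+\eta w\,\|\,w\big)\le\mathrm{KL}(\pi^*\|w).$$
By (5), the lower limit of the new error as $\eta\to0$ is at least $a_l$. Hence the two suprema agree. ∎

### B.6. Proof of Proposition 3.4

**1 ⇔ 2.** By (6), $\delta(q^{2l+1})\to0$. By (3) and Lemma B.1, every limit point of $(q^{2l+1})$ is Markov and reciprocal. Under statement 1 it equals $q^*$, and then (5) and (6) give convergence in KL. The converse holds because Markov and reciprocal processes are fixed points.

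**1 ⇒ 3.** The set $E^*$ is closed by Lemma B.3. Let $F$ be any closed support of a coupling. Fact (F) with $v=w$ gives a reciprocal process in $\Pi_N(p_0,p_1)$ with density $f(x)g(y)\mathbf 1_F$. Since $F$ is closed, this density has zero determinant on every linked square. The process is therefore Markov, so it equals $q^*$ and $F=E^*$.

**3 ⇒ 1.** Suppose $q\ne q^*$ is Markov and reciprocal, with density $u$ and coupling $\pi$. By Lemma B.1 the support of $u$ is closed, so it equals $E^*$. Put $h=\log(u/u^*)$ on $E^*$. Then $\sum(\pi-\pi^*)h>0$.

For $\tau>0$, let $\pi_\tau$ minimize $\mathrm{KL}(\nu\|w)-\tau\sum\nu h$ over couplings $\nu$ of $p_0,p_1$. By (F), its density is $f(x)g(y)(u/u^*)^\tau\mathbf 1_{E^*}$. This density has zero determinant on every linked square.

Let $\pi_\infty$ be a limit point of $\pi_\tau$ as $\tau\to\infty$. The determinant identities pass to the limit, so the support of $\pi_\infty$ is closed and thus equals $E^*$. Since $\mathrm{KL}(\cdot\|w)$ is bounded, $\pi_\infty$ maximizes $\sum\nu h$. But for small $\eta>0$, the coupling $\pi_\infty+\eta(\pi-\pi^*)$ has a larger value. This is a contradiction.

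**Membership in coNP.** A closed support $F\ne E^*$ certifies failure. Closedness is checked directly. Linear programming computes $E^*$ and tests whether $F$ is the support of a coupling.

**Hardness.** We reduce 3-colorability of a graph $H$ with $k\ge2$ vertices to the failure of statement 3. On each side take the states $\star$ and $(v,i)$, for $v\in H$ and $i\in\{1,2,3\}$. Both marginals give mass $\frac1{6k+1}$ to each $(v,i)$ and $\frac{3k+1}{6k+1}$ to $\star$. Thus every coupling charges $(\star,\star)$. Call a pair $((v,i),(v',j))$ *good* if $v=v'$, and *bad* otherwise.

Consider the following rectangles, where $x,x',y,y'\ne\star$:

- (a) every single pair of a start and an end, including pairs with $\star$;
- (b) $\{\star,x\}\times\{\star,y\}$, for every bad pair $(x,y)$;
- (c) all squares $\{x,x'\}\times\{\star,y\}$ and $\{\star,x\}\times\{y,y'\}$;
- (d) $\{(v,1),(v',1)\}\times\{(v,j),(v',j)\}$, for every edge $vv'$ of $H$ and every $j$.

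Take $N=1$ and add one state for each rectangle. The reference picks its middle state uniformly among these. It then picks $x_0$ and $x_1$ independently and uniformly from the two sides of that rectangle. This is a Markov chain of polynomial size. Its linked squares are exactly those in (b), (c) and (d), and $E^*=E$ consists of all pairs in (a).

Suppose $\chi$ is a proper coloring. Take $(\star,\star)$ together with a perfect matching by good pairs that contains every $((v,1),(v,\chi(v)))$. This set is the support of a coupling and differs from $E^*$. It contains no two opposite edges of a linked square, so it is closed.

Conversely, let $F$ be a closed support. We show that if $F$ contains a pair other than $(\star,\star)$ and the good pairs, then $F=E^*$.

1. A bad pair in $F$ produces a pair $(x,\star)\in F$ by (b). Since $p_0(\star)=p_1(\star)$, the set $F$ contains a pair $(x,\star)$ exactly when it contains a pair $(\star,y)$. So in all cases it contains both kinds.
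2. Every other start $x'\ne\star$ has an edge in $F$. Either this edge is $(x',\star)$, or (c) gives $(x',\star)\in F$. Symmetrically, all pairs $(\star,y')$ lie in $F$.
3. Now (b) gives all bad pairs. For a good pair $(x,y)$, choose $x'$ with $(x',y)$ bad. Applying (c) to $(x,\star)$ and $(x',y)$ gives $(x,y)\in F$.

Hence a closed support $F\ne E^*$ consists only of $(\star,\star)$ and good pairs. For each $v$, choose $\chi(v)$ with $((v,1),(v,\chi(v)))\in F$. If two adjacent vertices had the same color, (d) would put a bad pair in $F$. So $\chi$ is a proper coloring. ∎
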